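\documentclass[11pt, conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\underline{\Pi}}

\begin{document}

\title{A Short Proof of the Rate-Value Lower Bound for Finite Zero-Sum Bayesian Games}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In a repeated zero-sum game with i.i.d.\ states, a helper who sees the states in advance can improve one player's payoff with a private message of limited rate. Cuff gave a lower bound on this payoff, both when the opponent sees only the past and when he also knows the whole state sequence. The argument for the bound rests on approximating output distributions in total variation, a technique known as soft covering.

We give a self-contained proof of both cases, for finite alphabets and finite payoffs, in which no distribution is approximated. A single consequence of the Cauchy--Schwarz inequality is used once for the helper and once for the opponent. The only other tool is Chebyshev's inequality. The proof secures the payoff with probability tending to one, as well as in expectation.
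\end{abstract}

\section{Introduction}
\label{section introduction}

A player in a zero-sum Bayesian game has two concerns. His action should suit the random state, and his opponent should be unable to predict it. When he learns about the states through a short message, the same bits must serve both purposes. Cuff \cite{Cuff2009} studied this tension in the following model.

The states $S_1,\dots,S_n$ are i.i.d.\ with distribution $p_S$. In iteration $i$ the players simultaneously choose $A_i$ and $B_i$, and Player B pays $\Pi_i=\Pi(A_i,B_i,S_i)$ to Player A. All alphabets and payoffs are finite. Before play begins, a helper observes $S^n$ and sends Player A one of $N=2^{\lfloor nR\rfloor}$ messages. Everyone may randomize privately. Player B knows the protocol and observes past states and actions, but he does not see the message. We call him \emph{informed} if he also sees $S^n$ in advance, and \emph{uninformed} otherwise. A payoff $P$ is \emph{achievable} at rate $R$ if some protocol, for some $n$, gives $\E\,\frac1n\sum_i\Pi_i\ge P$ against every strategy of Player B.

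The main theorem of \cite{Cuff2009}, restated here as Theorem \ref{theorem main}, gives sufficient conditions for achievability. The message names a codeword, and Player A plays a noisy version of it. The codeword is treated as secret during an initial part of the block and as public afterwards.

We keep this scheme and simplify its analysis. Instead of showing that the true distribution of play is close to an ideal one, we follow just two events: that Player A falls short early in the block, and that he meets his overall target. One square-root inequality handles both. The entire proof is in Sections \ref{section memoryless} and \ref{section proof}, and it invokes no coding theorem.

\section{Example - Two Phases of Play}
\label{section example}

The erasure game of \cite{Cuff2009} shows what the bound says. The state is a fair bit, $A\in\{0,e,1\}$, and $B\in\{0,1\}$. Playing $A=S$ earns $3$ if $B=S$ and nothing otherwise. Playing $A=e$ earns $1$ if $B\neq S$ and nothing otherwise. The remaining action carries a large finite penalty.

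Obtain $U$ by erasing $S$ with probability $1/2$, and obtain $A$ by erasing $U$ with probability $1/2$. An opponent who sees $S$ concedes $3/4$ on average. One who also sees $U$ concedes only $1/4$. Here $I(U;S)=1/2$ and $I(U;S,A)=H(1/4)\approx0.81$ bits, with $H$ the binary entropy. For $1/2<R\le H(1/4)$, Theorem \ref{theorem main} shows that every
\[
P<\frac34\,\alpha+\frac14\,(1-\alpha),\qquad \alpha=\frac{R-1/2}{H(1/4)-1/2},
\]
is achievable against an informed opponent. The first half bit of rate correlates the codeword with the states, and the rest hides it for a fraction $\alpha$ of the block.

\section{Soft Covering not Necessary}
\label{section earlier}

The argument in \cite{Cuff2009} is an outline that relies on the synthesis of correlated sequences in \cite{Cuff2008}. The underlying tool is the soft covering lemma \cite{Wyner1975}, \cite{Han1993}, \cite{Cuff2013}: a random word from a large enough random codebook, sent through a memoryless channel, produces a nearly i.i.d.\ output. The standard way to complete the outline uses this lemma twice. One application replaces the true distribution of play by an ideal one in which the message is uniform, as in \cite{CuffSong2013} and \cite{Schieler2014}. A second shows that the opponent's early observations are nearly memoryless; compare \cite[Sec.~III-D]{Cuff2013}. Payoffs are then carried across both approximations by properties of total variation.

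We replace these steps by a bound of the form
\begin{equation}
\label{equation shape}
Q(E)\le\sqrt{Q'(E)}+o(1)\quad\mbox{for all events }E.
\end{equation}
This does not say that $Q$ and $Q'$ are close. It holds, for instance, with $Q=(\frac12,\frac12)$ and $Q'=(\frac14,\frac34)$. It does say that an event negligible under $Q'$ is negligible under $Q$, which deals with the opponent. It also says that an event nearly certain under $Q$ is nearly certain under $Q'$, which deals with the helper. The price is that payoffs must be controlled in probability, as in the high-probability criterion of \cite{Schieler2014}. Chebyshev's inequality suffices for that.

The ingredients have earlier sources. The scheme and its two phases are from \cite{Cuff2009}, and the likelihood encoder and ideal distribution are from \cite{Cuff2008}, \cite{Cuff2013}, \cite{CuffSong2013}. Our Cauchy--Schwarz step is the truncated second moment method for contiguity; see \cite[Lemmas 2.3 and 2.4]{Perry2018}. We bound the moment by separating the selected codeword from the others and averaging the others out. Yassaee, Aref and Gohari \cite{Yassaee2013} use this separation, with Jensen's inequality, to avoid covering lemmas, and their method is the closest to ours. Short proofs of soft covering itself start from the same separation \cite{Hayashi2006}, \cite{Yassaee2015}. Changes of measure weaker than total variation are also used in \cite{Liu2017}. Our contribution is the observation that \eqref{equation shape} alone proves the theorem, even though the opponent's strategy depends on the entire codebook.

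\section{The Value of Memoryless Play}
\label{section memoryless}

Fix a distribution $p=p_Sp_{U|S}p_{A|U}$ with $U$ finite,\footnote{This loses nothing. The quantities in Theorem \ref{theorem main} are determined by $p_{S,A}$, $H(S|U)$, $H(S,A|U)$, $\lo^{(U)}$ and $\lo^{(S,U)}$. Each is an average over $u$ of a bounded function of $(p_{S|U=u},p_{A|U=u})$, so Carath\'eodory's theorem gives a finite $U$ with the same values.} and discard symbols of probability zero. We also write $p$ for its i.i.d.\ extension and for the marginals and conditionals of that extension. Mutual informations are computed under $p$, in bits. An increasing affine change of the payoffs and of $P$ affects neither the hypotheses nor the conclusion of the theorem, so we assume $0\le\Pi\le1$.

Let $W$ be one of $\emptyset$, $S$, $U$ or $(S,U)$. An opponent who sees $W$ in a single iteration can hold Player A to
\[
\lo^{(W)}\triangleq\E\min_b g(W,b),
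\]
where $g(w,b)\triangleq\E[\Pi(A,b,S)\,|\,W=w]$. These four numbers are written $\lo_{p_{A|S}}$, $\lo^{(S)}_{p_{A|S}}$, $\lo^{(U)}_{p_{A|U}}$ and $\lo^{(S,U)}_{p_{A|U}}$ in \cite{Cuff2009}. When play is exactly i.i.d., watching the past does not help the opponent.

\begin{lemma}
\label{lemma memoryless}
Let $(U^n,S^n,A^n)\sim p$, and let $K$ be a discrete random variable that is independent of $(S^n,A^n)$ given $W^n$. Suppose each $B_i$ is a function of $V_i=(K,W^n,S^{i-1},A^{i-1})$. For every $J\subseteq\{1,\dots,n\}$ and $\epsilon>0$,
\[
\Pr\Big(\sum_{i\in J}\Pi_i<|J|\,\lo^{(W)}-\epsilon n\Big)\le\frac{2}{\epsilon^2n}.
\]
\end{lemma}

\begin{IEEEproof}
We have $\Pi_i-\lo^{(W)}\ge\xi_i+\eta_i$, where
\begin{align*}
\xi_i&=\Pi_i-g(W_i,B_i),\\
\eta_i&=\min_b g(W_i,b)-\lo^{(W)}.
\end{align*}
Given $V_i$, the pair $(S_i,A_i)$ has distribution $p(s,a|W_i)$, so $\E[\xi_i|V_i]=0$. Since $V_i$ determines every earlier $\xi_j$, the $\xi_i$ are uncorrelated. The $\eta_i$ are independent with mean zero. All variances are at most $1/4$. By Chebyshev's inequality, each of $\sum_J\xi_i$ and $\sum_J\eta_i$ is below $-\epsilon n/2$ with probability at most $1/(\epsilon^2n)$.
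\end{IEEEproof}

\section{One Inequality for Helper and Opponent}
\label{section proof}

Let $Y$ consist of a fixed subset of the $2n$ coordinates of $(S^n,A^n)$, and let $Y'$ consist of the rest. Define a distribution $Q_{[Y]}$ on outcomes $(C,M,S^n,A^n)$ in three steps.
\begin{enumerate}
\item Draw a codebook $C=(u^n(1),\dots,u^n(N))$ with i.i.d.\ $p_U$ entries. Independently, draw $Y\sim p$.
\item Choose $M=m$ with probability proportional to $p(Y|u^n(m))$, taking $M=1$ if all these likelihoods vanish. Put $U^n=u^n(M)$.
\item Draw the coordinates of $Y'$ independently, each from $p(s_i|U_i)$ or $p(a_i|U_i)$.
\end{enumerate}

The choice $Y=S^n$ is the actual protocol, run with a random public codebook. Nature supplies the states, the helper performs step 2, and Player A performs step 3.

The choice $Y=\emptyset$ gives the ideal distribution, which we call $Q$. Under $Q$ the message is uniform and independent of $C$. Because $S-U-A$ is a Markov chain, $(U^n,S^n,A^n)\sim p$. Moreover, $C$ is independent of $(S^n,A^n)$ given $U^n$.

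\begin{lemma}
\label{lemma root}
Choose $Y$ for each $n$ so that $\limsup\frac1nI(U^n;Y)<R$. Then there are numbers $\delta_n\to0$ such that, for every event $E$,
\[
Q(E)\le\sqrt{Q_{[Y]}(E)}+\delta_n.
\]
\end{lemma}

\begin{IEEEproof}
All expectations are under $Q$. An outcome $\omega=(c,m,y,y')$ with $Q(\omega)>0$ has
\begin{align*}
Q(\omega)&=p(c)\,\frac{p(y|u^n(m))}{N}\,p(y'|u^n(m)),\\
Q_{[Y]}(\omega)&=p(c)\,\frac{p(y)\,p(y|u^n(m))}{\sum_jp(y|u^n(j))}\,p(y'|u^n(m)).
\end{align*}
Thus $Q_{[Y]}(\omega)=Q(\omega)/Z(\omega)$, where
\[
Z=\sum_{j=1}^N\frac{p(Y|u^n(j))}{N\,p(Y)}.
\]
Let $T$ be the term with $j=M$. Given $M$, every other codeword has distribution $p$ and is independent of $Y$, so every other term has mean $1/N$. Hence $\E[Z-T]\le1$.

Next, $\log(NT)=\log\frac{p(Y|U^n)}{p(Y)}$ is a sum of $n$ independent, uniformly bounded terms, and its mean is $I(U^n;Y)$. Since $\log N\ge nR-1$, Chebyshev's inequality gives $Q(T>1/n)\to0$.

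For $F=E\cap\{T\le1/n\}$, the Cauchy--Schwarz inequality now gives
\[
Q(F)^2\le\E\Big[\frac{\mathbf 1_F}{Z}\Big]\,\E[\mathbf 1_FZ]\le Q_{[Y]}(E)\Big(1+\frac1n\Big).
\]
Take $\delta_n=Q(T>1/n)+1/n$.
\end{IEEEproof}

\begin{theorem}[Rate-value lower bound \cite{Cuff2009}]
\label{theorem main}
In the finite game of Section \ref{section introduction}, let $p=p_Sp_{U|S}p_{A|U}$. The payoff $P$ is achievable at rate $R$ against an uninformed opponent if
\begin{align*}
P&<\lo^{(\emptyset)},\qquad R>I(U;S),\\
R&>I(U;S,A)\,\frac{P-\lo^{(U)}}{\lo^{(\emptyset)}-\lo^{(U)}}.
\end{align*}
It is achievable against an informed opponent if
\begin{align*}
P&<\lo^{(S)},\\
R&>I(U;S)+I(U;A|S)\bigg(\frac{P-\lo^{(S,U)}}{\lo^{(S)}-\lo^{(S,U)}}\bigg)^{\!+}.
\end{align*}
A fraction with zero denominator is read as $0$. In both cases there are protocols under which $\frac1n\sum_i\Pi_i>P$ with probability tending to one as $n\to\infty$, uniformly over the opponent's strategies.
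\end{theorem}

\begin{IEEEproof}
We treat both cases at once, splitting the block after iteration $k$. In the table, $X$ contains the states and actions that bear on the first $k$ payoffs.
\begin{center}
\small
\begin{tabular}{c|c|c}
& Uninformed & Informed\\
\hline
$W_{\rm early}$ & $\emptyset$ & $S$\\
$W_{\rm late}$ & $U$ & $(S,U)$\\
$X$ & $(S^k,A^k)$ & $(S^n,A^k)$\\
$r(t)$ & $t\,I(U;S,A)$ & $I(U;S)+t\,I(U;A|S)$
\end{tabular}
\end{center}
In either case $\frac1nI(U^n;X)=r(k/n)$.

\emph{Parameters.} Put $v_0=\lo^{(W_{\rm early})}$ and $v_1=\lo^{(W_{\rm late})}$. Then $v_1\le v_0$, because $W_{\rm late}$ determines $W_{\rm early}$. Let $\theta=\big(\frac{P-v_1}{v_0-v_1}\big)^+$. The hypotheses give $\theta<1$, $R>I(U;S)$ and $R>r(\theta)$. Choose $\alpha\in(\theta,1)$ with $R>r(\alpha)$. Then
\[
v\triangleq\alpha v_0+(1-\alpha)v_1>P.
\]
Set $k=\lceil\alpha n\rceil$ and $\epsilon=(v-P)/3$. Lemma \ref{lemma root} applies both to $Y=S^n$ and to $Y=X$.

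\emph{The opponent.} Consider the event
\[
G=\Big\{\sum_{i=1}^n\Pi_i\ge n(P+\epsilon)\Big\}.
\]
For each codebook, fix a deterministic strategy of Player B that minimizes the probability of $G$ in the actual protocol with that codebook. There are finitely many deterministic strategies, and a randomized strategy is a mixture of them, so it can do no better. Now $B_i$ is a function of $(C,S^{i-1},A^{i-1})$, and also of $S^n$ in the informed case. We use these same functions under every $Q_{[Y]}$.

\emph{The two phases.} Since $kv_0+(n-k)v_1\ge nv$, every outcome outside $G$ lies in one of
\begin{align*}
E_0&=\Big\{\sum_{i\le k}\Pi_i<kv_0-\epsilon n\Big\},\\
E_1&=\Big\{\sum_{i>k}\Pi_i<(n-k)v_1-\epsilon n\Big\}.
\end{align*}
The event $E_0$ depends only on $(C,X)$. Under $Q_{[X]}$ this pair is distributed exactly as if $(U^n,S^n,A^n)\sim p$ were drawn independently of $C$. Lemma \ref{lemma memoryless}, applied to that experiment with $K=C$ and $W=W_{\rm early}$, gives $Q_{[X]}(E_0)\to0$.

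Under $Q$, the codebook is independent of $(S^n,A^n)$ given $U^n$, and hence also given $(S^n,U^n)$. Lemma \ref{lemma memoryless} with $K=C$ and $W=W_{\rm late}$ gives $Q(E_1)\to0$.

\emph{Conclusion.} By Lemma \ref{lemma root},
\begin{align*}
1&\le Q(G)+Q(E_0)+Q(E_1)\\
&\le\sqrt{Q_{[S^n]}(G)}+\sqrt{Q_{[X]}(E_0)}+o(1),
\end{align*}
so $Q_{[S^n]}(G)\to1$. This number is the average, over codebooks, of the worst-case probability of $G$ in the actual protocol. For each $n$, choose a codebook that does at least as well as the average. Then $G$ has probability $1-o(1)$ uniformly over Player B's strategies. Since payoffs are bounded, the expected average payoff is at least $P+\epsilon-o(1)$, which exceeds $P$ for large $n$.
\end{IEEEproof}

The discussion in \cite{Cuff2009} also describes the opponent as decoding the message once the first phase ends. The theorem does not assert this, and the proof does not need it: in the second phase we simply allow him to know $U^n$. We do not address whether the bound is tight.

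\section{Summary}

For finite zero-sum games, both cases of Cuff's lower bound follow from three ways of generating the same variables. Drawing the states first gives the actual game. Drawing the opening of the game first makes it independent of the codebook, which secures the early payoff. Drawing the message first makes the play memoryless given the codeword, which secures the late payoff. When the rate exceeds the mutual information between the codeword and the coordinates drawn first, one square-root inequality carries both guarantees to the actual game.

\begin{thebibliography}{99}
\bibitem{Cuff2009}
P. Cuff. ``State Information in Bayesian Games.'' arXiv:0911.0874, 2009.
\bibitem{Cuff2008}
P. Cuff. ``Communication Requirements for Generating Correlated Random Variables.'' ISIT 2008, Toronto.
\bibitem{Wyner1975}
A. Wyner. ``The Common Information of Two Dependent Random Variables.'' \emph{IEEE Trans. on Info. Theory}, vol. 21, no. 2, 1975.
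\bibitem{Han1993}
T. S. Han and S. Verd\'u. ``Approximation Theory of Output Statistics.'' \emph{IEEE Trans. on Info. Theory}, vol. 39, no. 3, 1993.
\bibitem{Cuff2013}
P. Cuff. ``Distributed Channel Synthesis.'' \emph{IEEE Trans. on Info. Theory}, vol. 59, no. 11, 2013. arXiv:1208.4415.
\bibitem{CuffSong2013}
P. Cuff and E. C. Song. ``The Likelihood Encoder for Source Coding.'' arXiv:1307.8327, 2013.
\bibitem{Schieler2014}
C. Schieler and P. Cuff. ``Rate-Distortion Theory for Secrecy Systems.'' \emph{IEEE Trans. on Info. Theory}, vol. 60, no. 12, 2014. arXiv:1305.3905.
\bibitem{Perry2018}
A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. ``Optimality and Sub-optimality of PCA I: Spiked Random Matrix Models.'' \emph{Annals of Statistics}, vol. 46, no. 5, 2018. arXiv:1807.00891.
\bibitem{Yassaee2013}
M. H. Yassaee, M. R. Aref, and A. Gohari. ``A Technique for Deriving One-Shot Achievability Results in Network Information Theory.'' ISIT 2013, Istanbul. arXiv:1303.0696.
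\bibitem{Hayashi2006}
M. Hayashi. ``General Nonasymptotic and Asymptotic Formulas in Channel Resolvability and Identification Capacity and Their Application to the Wiretap Channel.'' \emph{IEEE Trans. on Info. Theory}, vol. 52, no. 4, 2006.
\bibitem{Yassaee2015}
M. H. Yassaee. ``One-Shot Achievability via Fidelity.'' ISIT 2015, Hong Kong.
\bibitem{Liu2017}
J. Liu, P. Cuff, and S. Verd\'u. ``$E_\gamma$-Resolvability.'' \emph{IEEE Trans. on Info. Theory}, vol. 63, no. 5, 2017. arXiv:1511.07829.
\end{thebibliography}

\end{document}
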